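# How Few Reads Allow an Approximation Scheme for Minimum Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

MIN kSAT and NEAREST CODEWORD have polynomial time approximation schemes when each of the $n$ variables is read $\Omega(n^{k-1})$ times. We give nearly matching lower and upper bounds on how far this hypothesis can be weakened. Fix $k\ge2$ and consider distinct constraints on exactly $k$ variables. Require the $i$th least read variable to be read at least $\rho_i n^{k-2}$ times, where $\rho$ is any efficiently computable nondecreasing sequence bounded by $n/(2k)^{k-1}$.

The deciding quantity is $\sum_i 1/(1+\rho_i)$ for NEAREST CODEWORD and $\max_i i/(1+\rho_i)$ for MIN kSAT. Each problem has a randomized polynomial time approximation scheme if its quantity is $O(\log n)$. Under the randomized Satisfiability Hypothesis, it has none if its quantity is at least $(\log n)^{1+\gamma}$ for a constant $\gamma>0$. For MIN kDNF with at least $(2^k-2)\binom{n-1}{k-1}-t\binom{n-2}{k-2}$ reads of every variable, the same two statements hold with $t$ as the deciding quantity.

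## 1 Introduction

This paper asks which lower bounds on the numbers of occurrences (*reads*) of the variables guarantee a polynomial time approximation scheme (PTAS) for boolean minimum constraint satisfaction. An input is a collection of constraints, each on $k$ out of $n$ variables. We seek an assignment satisfying as few of them as possible.

Arora, Karger and Karpinski [AKK99] gave schemes with additive error $\varepsilon n^k$. These settle the maximization problems with $\Omega(n^k)$ constraints. Bazgan and Karpinski [BK00] observed that such average density does not help for minimization, and asked instead for $\Omega(n^{k-1})$ reads of every variable. Their preliminary paper announced a PTAS under this hypothesis for all constraints, including MIN kDNF. That is too much to expect unless P = NP. The later paper with Fernandez de la Vega [BFK03] proves it for MIN kSAT and for linear equations mod 2, that is, NEAREST CODEWORD. Karpinski and Schudy [KS09] extended these results to all *fragile* constraints and made the running time linear. Their scheme enumerates the assignments to a sample of size $\Theta(\delta^{-2}\log(1/\delta))$, where $\delta n^{k-1}$ is the least number of reads.

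Other hypotheses have been studied since. Fotakis, Lampis and Paschos [FLP16] gave a trade-off between time and average density for maximization, with lower bounds obtained by copying variables and padding. Anand, Lee and Sharma [ALS25], Chae, Fan, Lee and Lee [CFLL26], and Cai, Jiang and Liu [CJL26] treat complete instances, which have a constraint on every $k$-set. Beyond fragile constraints, they obtain constant or growing ratios and, for some predicates, quasi-polynomial schemes.

Here we consider the whole sequence of read numbers, as Chvátal [C72] did for Hamiltonian cycles. Suppose that the $i$th least read variable is read at least $\rho_i n^{k-2}$ times, and put

$$H=\sum_{i=1}^n\frac1{1+\rho_i},\qquad \tau=\max_{1\le i\le n}\frac{i}{1+\rho_i}.$$

We show that, for every efficiently computable sequence with $\rho_n\le n/(2k)^{k-1}$, such instances can hide

- an arbitrary instance of NEAREST CODEWORD of arity $k$ on $\Omega(H)-O(\log n)$ variables, and
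- in the case of MIN kSAT, an arbitrary instance of MIN 2SAT on $\Omega(\tau)$ variables.

Under the randomized Satisfiability Hypothesis, this excludes a PTAS once $H$, respectively $\tau$, reaches $(\log n)^{1+\gamma}$.

These constructions are elementary. Most of the paper proves that they are essentially the only obstacles. For fixed $\varepsilon$ we give randomized $(1+\varepsilon)$-approximations in time $2^{O(H)}n^{O(1)}$ for all fragile constraints, and in time $2^{O(\tau)}n^{O(1)}$ for MIN kSAT.

For example, the hypothesis of [BFK03, KS09] can be replaced by $\Omega(i\,n^{k-2})$ reads of the $i$th variable. At the bottom of the sequence this is weaker by a factor of $n$. Under the same complexity assumption, NEAREST CODEWORD does not tolerate the loss of a further factor $(\log n)^{\gamma}$, whereas MIN kSAT tolerates a full factor $\log n$. Thus the two problems, which behave alike on dense instances, have different thresholds.

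We also locate the number of reads at which the claim of [BK00] for MIN kDNF becomes true. A randomized PTAS exists with $(2^k-2)\binom{n-1}{k-1}-O(n^{k-2}\log n)$ reads of every variable. Under the same assumption, $\log n$ cannot be replaced by $(\log n)^{1+\gamma}$.

Our samples can have size $n^{\Omega(1)}$, so we cannot enumerate their assignments. We guess the values one after another, each from the earlier ones, and bound the information this takes. The idea comes from the Satisfiability Coding Lemma of Paturi, Pudlák and Zane [PPZ99], and $H$ is an analogue of the Caro–Wei sum of a graph. Sampling estimates come from [AKK99]. Clear variables and the correction step of Section 4.4 come from [KS09]; see also the two-phase method of [CFLL26]. The regularized optimum of Section 4.2 is a variant of the mean-field approximation of statistical physics. For equations with $k=2$, a running time exponential in $H$ can also be derived from the spectral algorithms of Guruswami and Sinop [GS11, GS12], and we claim no novelty for that case of the upper bound.

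Section 2 contains the definitions, Section 3 the lower bounds, and Section 4 the approximation schemes. Section 5 puts them together.

## 2 Preliminaries

The arity $k\ge2$ is fixed, and hidden constants depend only on $k$ unless we say otherwise. We write $\log$ for $\log_2$ and assume $n\ge2k$.

**Instances.** An instance $F$ consists of a set $V$ of $n$ variables and pairwise distinct constraints, each a boolean function of $k$ distinct variables. A $k$-set therefore carries at most $\mu=2^{2^k}$ constraints. The *cost* of an assignment is the number of constraints it satisfies, and $opt(F)$ is the least cost.

MIN EkSAT, MIN EkDNF, MIN EkLIN2
**Input:** An instance whose constraints are, respectively, disjunctions of $k$ literals, conjunctions of $k$ literals, or equations $x_{1}\oplus\dots\oplus x_{k}=a$.
**Output:** An assignment of least cost.

Complementing the right-hand sides turns MIN EkLIN2 into NEAREST CODEWORD of arity $k$. MIN E2DNF is MIN 2CNF DELETION.

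A constraint is *fragile* if, of any two inputs differing in one bit, at least one satisfies it. This is the notion of [KS09] in our sign convention. Disjunctions and equations are fragile, and conjunctions are not.

**Approximability.** A *randomized PTAS* returns, for every fixed $\varepsilon>0$, in polynomial time and with probability at least $2/3$, an assignment of cost at most $(1+\varepsilon)opt(F)$.

**Density.** Let $r_vn^{k-2}$ be the number of constraints containing $v$. For a nondecreasing sequence $\rho$ of $n$ nonnegative numbers, define $H(\rho)$ and $\tau(\rho)$ as in the introduction. Then $\tau\le H\le\tau(1+\ln n)$. We write $H(F)$ and $\tau(F)$ for their values on the sorted sequence of the $r_v$.

Put $K=(2k)^{k-1}$. A *profile* assigns to each $n$ a sequence of rationals $0\le\rho_1\le\dots\le\rho_n\le n/K$, computable in time $n^{O(1)}$. An instance *obeys* the profile if its variables can be numbered so that $r_i\ge\rho_i$ for all $i$. In that case $H(F)\le H(\rho)$ and $\tau(F)\le\tau(\rho)$. Some bound on $\rho_n$ is needed for the lower bounds: with $2\binom nk$ clauses every assignment costs at least $\binom nk$, and an additive scheme suffices.

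An instance of MIN EkDNF is *$t$-saturated* if every variable is read at least

$$(2^k-2)\binom{n-1}{k-1}-t\binom{n-2}{k-2}$$

times.

**Hardness assumption.** The randomized Satisfiability Hypothesis (rSH) says that for no $\gamma>0$ can a bounded-error algorithm decide 3SAT with $m$ clauses in time $2^{O(m^{1-\gamma})}$. The deterministic version is due to Stearns and Hunt [SH90]. See [MIT26] for its equivalent forms and for its use in place of the refuted Exponential Time Hypothesis.

We use two published results.

**Fact A** ([D07], composed with the linear size reductions of [PY91]). There are a constant $\beta>0$ and a polynomial time map with the following property. A 3CNF formula with $m$ clauses is sent to a simple graph with $M\le m(\log m)^{O(1)}$ edges and no isolated vertex, together with an integer $q\le M$. The least number of edges left uncut by a bipartition is at most $q$ if the formula is satisfiable, and at least $q+\beta M$ otherwise.

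**Fact B** ([AKK99]). Fix $C,\varepsilon>0$. Let a polynomial of degree at most $k$ in $w$ variables have coefficients of absolute value at most $Cw^{k-j}$ in each degree $j$. Then a point of $\{0,1\}^w$ minimizing it up to an additive error $\varepsilon w^k$ can be found in polynomial time.

## 3 Reductions and lower bounds

In the first two lemmas $n$ is even, the variables of $F$ are $1,\dots,n$, and $\rho$ is the sequence of length $n$ of a profile. All three constructions take time $n^{O(1)}$. For a set $Z$ of at least $n/2$ variables we have

$$\binom{|Z|}{k-2}\ge\frac{n^{k-2}}K,\qquad \binom{|Z|-1}{k-1}\ge\frac{n^{k-1}}K\ge\rho_nn^{k-2}.\tag{1}$$

**Lemma 1** *Let $G$ be an instance of* MIN EkLIN2 *on at most $H(\rho)/(4K)-1-\log n$ variables. One can construct an instance $F$ of* MIN EkLIN2 *that obeys $\rho$ and has $opt(F)=opt(G)$.*

**Proof:** For $j\ge0$ let $I_j=\{i\le n/2:\ 2^j\le1+\rho_i<2^{j+1}\}$. At most $1+\log n$ of these sets are nonempty. Since $\rho$ is nondecreasing, $\sum_j|I_j|2^{-j}\ge H(\rho)/2$. Cut out of each $I_j$ as many disjoint blocks of size $K2^{j+1}$ as possible. This gives at least $H(\rho)/(4K)-1-\log n$ blocks. Let $Z$ be the set of variables in no block, so that $|Z|\ge n/2$.

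Identify the variables of $G$ with representatives of distinct blocks. The instance $F$ consists of

- the equations of $G$;
- the equations $u\oplus v\oplus z_1\oplus\dots\oplus z_{k-2}=1$, for all pairs $\{u,v\}$ inside a block and all $(k-2)$-subsets of $Z$;
- the equations $z_1\oplus\dots\oplus z_k=1$, for all $k$-subsets of $Z$.

A variable $i$ in a block of $I_j$ has $K2^{j+1}-1\ge K\rho_i$ partners in that block. By (1) it is read at least $\rho_in^{k-2}$ times, and every variable of $Z$ is read at least $\rho_nn^{k-2}$ times. So $F$ obeys $\rho$.

Since $F$ contains $G$, we have $opt(F)\ge opt(G)$. Conversely, extend an assignment of $G$ so that it is constant on each block and zero on $Z$. No added equation is then satisfied. □

**Lemma 2** *Let $G$ be an instance of* MIN E2SAT *on $N\le\tau(\rho)/(4K)$ variables, each occurring in some clause. One can construct an instance $F$ of* MIN EkSAT *that obeys $\rho$, and an integer $B\ge1$, with $opt(F)=B\cdot opt(G)$.*

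**Proof:** There is an $i\le n/2$ with $i/(1+\rho_i)\ge\tau(\rho)/2$: if the maximum defining $\tau$ is attained above $n/2$, take $i=n/2$. Put $w=\lfloor i/N\rfloor$, so that $w\ge K(1+\rho_i)$. Among the first $i$ variables choose $w$ copies of each variable of $G$. Let $Z$ be the set of all remaining variables.

For each clause of $G$, each choice of copies of its two variables, and each $(k-2)$-subset of $Z$, put in $F$ the copied clause extended by the positive literals of that subset. Add all positive $k$-clauses on $Z$. By (1) every copy is read at least $wn^{k-2}/K\ge\rho_in^{k-2}$ times, and $F$ obeys $\rho$.

The variables of $Z$ occur only positively, so we may set them to zero. Put $B=w^2\binom{|Z|}{k-2}$. The cost in $F$ is then $B$ times the expected cost in $G$ when every variable takes the value of a random one of its copies. This is at least $B\cdot opt(G)$, with equality when all copies follow an optimum of $G$. □

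**Lemma 3** *Let $G$ be an instance of* MIN EkDNF *on $N\le\min(n,t/2^k)$ variables. One can construct a $t$-saturated instance $F$ on $n$ variables with $opt(F)=opt(G)$.*

**Proof:** Add a set $Z$ of $n-N$ variables, and add every conjunction of size $k$ that contains a positive literal of $Z$. Setting $Z$ to zero falsifies all added conjunctions, so the optimum is unchanged.

For any variable $v$, at least $\binom{n-1}{k-1}-N\binom{n-2}{k-2}$ of the $k$-sets containing $v$ have all their other members in $Z$. Each of these carries at least $2^k-2$ conjunctions. □

**Theorem 4** *Consider one of the following problems and its associated quantity $Q(n)$:*

- MIN EkLIN2 *on the instances obeying a profile $\rho$, with $Q=H(\rho)$;*
- MIN EkSAT *on the instances obeying a profile $\rho$, with $Q=\tau(\rho)$;*
- MIN EkDNF *on the $t(n)$-saturated instances, with $Q=t$.*

*Let $\gamma>0$ be a constant.*

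1. *If $Q(n)\ge(\log n)^{1+\gamma}$ for all large $n$, then under rSH the problem has no randomized polynomial time $(1+\beta/3)$-approximation.*
2. *If $Q(n)\ge n^\gamma$ for all large $n$, then approximation within $1+\beta/3$ is NP-hard.*

*For* MIN EkDNF *with $k\ge3$, both statements hold for every finite ratio.*

**Proof:** Apply Fact A to a formula with $m$ clauses, and let $u^*$ be the least number of uncut edges. We first build an instance $G$ on $O(M)$ variables.

For MIN E2SAT, take the clauses $u\vee\bar v$ and $\bar u\vee v$ for every edge $uv$. Then $opt(G)=M+u^*$.

For MIN E2DNF, take $u\wedge v$ and $\bar u\wedge\bar v$ for every edge. Then $opt(G)=u^*$.

For MIN EkLIN2, let $\sigma$ denote the sum of $k-2$ new variables, and take $u\oplus v\oplus\sigma=0$ for every edge. Add $M$ disjoint new triangles, and take $a\oplus b\oplus\sigma=1$ for each of their edges $ab$. If $\sigma=1$, every triangle costs at least one, so the cost is at least $M\ge u^*$. If $\sigma=0$, the triangles can be given cost zero. Hence $opt(G)=u^*$.

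In each case the bounds on $opt(G)$ for satisfiable and unsatisfiable formulas differ by a factor of at least $1+\beta/2$.

For MIN EkDNF with $k\ge3$, instead rewrite the formula with exactly $k$ distinct variables per clause, at linear cost in size, and negate every clause. Then $opt(G)=0$ exactly when the formula is satisfiable.

For the first statement take $n=2^{\lceil m^{1/(1+\gamma/2)}\rceil}$. Then $Q(n)\ge m^{(1+\gamma)/(1+\gamma/2)}$, while $G$ has $m^{1+o(1)}$ variables and $\log n\le m$. For large $m$ the appropriate one of Lemmas 1–3 applies. A polynomial time approximation of $F$ would decide the formula in time $n^{O(1)}=2^{O(m^{1/(1+\gamma/2)})}$, contrary to rSH.

For the second statement we may assume $\gamma\le1$. Taking $n=2\lceil m^{2/\gamma}\rceil$ makes the same reduction polynomial. □

## 4 Approximation schemes up to the thresholds

We first describe how to guess the values of a large sample. We then treat fragile constraints, MIN EkSAT and MIN EkDNF in turn. Throughout, $x^*$ is an optimum assignment.

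### 4.1 Guessing a sample

For $p\in[0,1]^V$, set each variable $v$ to 1 independently with probability $p_v$. Define:

- $c(p)$, the expected cost divided by $n^{k-2}$;
- $b_v^a(p)$, the expected number of satisfied constraints containing $v$ when $v$ is set to $a$, divided by $n^{k-2}$;
- $\varphi_v(p)=b_v^0(p)+b_v^1(p)$.

We omit the argument $p$ when it is understood. The function $c$ is multilinear, $b_v^a$ does not depend on $p_v$, and $\partial c/\partial p_v=b_v^1-b_v^0$. Counting each constraint at its $k$ variables gives

$$\sum_v\big((1-p_v)b_v^0+p_vb_v^1\big)=k\,c(p).\tag{2}$$

Fix $\theta>0$ and a set of *frozen* variables, on which $p$ is integral and known to the algorithm. We call $p$ *stable* if every unfrozen $v$ with $\varphi_v>\theta$ has $b_v^a\ge\varphi_v/3$ for each $a\in\{0,1\}$ with $a\ne p_v$. An unfrozen $v$ is *clear* if $\varphi_v>\theta$, $p_v\in\{0,1\}$ and $b_v^{p_v}\le\varphi_v/10$. Let $U$ be the set of the other unfrozen variables.

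If $p$ is stable, each $v\in U$ with $\varphi_v>\theta$ contributes at least $\varphi_v/10$ to (2). Therefore

$$\sum_{v\in U,\ \varphi_v>\theta}\varphi_v\le10k\,c(p).\tag{3}$$

Suppose that, for every $y\ge\theta$, at most $Cy$ unfrozen variables have $\varphi_v\le y$. Grouping the variables with $2^j\theta<\varphi_v\le2^{j+1}\theta$ then gives

$$\sum_{v\text{ clear}}(\theta/\varphi_v)^2\le\sum_{j\ge0}C2^{j+1}\theta\,4^{-j}=4C\theta.\tag{4}$$

**Probes.** A *probe* is a sequence of $k-1$ variables, each with a label in $\{0,1\}$. In a *$p$-probe* the variables are independent and uniform, and each occurrence of a variable $u$ is independently labelled 1 with probability $p_u$. Different occurrences of a variable may receive different labels.

Given a probe, count the constraints whose $k$ variables are $v$ and the variables of the probe, and which are satisfied by the labels together with $v=a$. Let $Y_v^a$ be this count divided by $(k-1)!$. Then $0\le Y_v^a\le\mu$, and for a $p$-probe $E\,Y_v^a=b_v^a/n$.

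Let $A_v^a$ be the sum of $Y_v^a$ over the probes drawn so far. After $j$ independent $p$-probes put $\lambda=j\varphi_v/n$, so that $\mathrm{Var}\,A_v^a\le\mu\lambda$. Call $v$ *accurate* if $|A_v^a-jb_v^a/n|\le\lambda/20$ for both values of $a$. By Bernstein's inequality there is a constant $\kappa>0$ with

$$\Pr[v\text{ is not accurate}]\le4e^{-\kappa\lambda}.\tag{5}$$

The algorithm does not know $p$. It draws the variables of $s$ probes uniformly and labels them by a *rule*. A rule chooses each label at random, with probabilities that depend on the variable and on the earlier labelled probes. Frozen variables always receive their known values.

In a given sequence of labelled probes, the *loss* of a label is $\ln(1/\pi)$, where $\pi$ is the probability that the rule assigns to that label.

**Lemma 5** *Suppose that a rule has expected total loss at most $\Lambda$ on $s$ independent $p$-probes. Let $\mathcal E$ be an event that has probability at least $3/4$ for such probes. Then probes labelled by the rule lie in $\mathcal E$ with probability at least $e^{-4\Lambda}/2$.*

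**Proof:** By Markov's inequality, with probability at least $1/2$ the $p$-probes lie in $\mathcal E$ and have total loss at most $4\Lambda$. So at least half of the sequences of variables have a labelling with both properties. Given such a sequence, the rule produces that labelling with probability at least $e^{-4\Lambda}$. □

The *voting rule* labels an unfrozen variable $v$ as follows. Compute $A=A_v^0+A_v^1$ from the earlier probes. If $A_v^a<A/5$ for some $a$, the rule *favours* $a$ and chooses it with probability $1-(2+A)^{-2}$. Otherwise it tosses a fair coin.

**Lemma 6** *If $p$ is stable, the expected total loss of the voting rule on $s$ independent $p$-probes is*

$$O\Big(1+\sum_{v\text{ clear}}\frac1{\varphi_v}+\frac{s|U|}n\ln\Big(2+\frac{s\theta}n\Big)\Big).$$

**Proof:** Consider one position of probe $j+1$, and condition on its variable being an unfrozen $v$. This does not affect the first $j$ probes. Put $\lambda=j\varphi_v/n=E\,A$.

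The loss never exceeds $2\ln(2+A)$, and $E(2+A)^2=O((1+\lambda)^2)$. By (5) and the Cauchy–Schwarz inequality, the event that $v$ is not accurate contributes $O((1+\lambda)e^{-\kappa\lambda/2})=O((1+\lambda)^{-2})$ to the expected loss. There are three cases.

1. *$v$ is clear.* If $\lambda=0$, the loss is $\ln2$. If $\lambda>0$ and $v$ is accurate, then $A\ge0.9\lambda$ and $A_v^{p_v}\le0.15\lambda<A/5$. The rule then favours the true label and loses at most $2(2+A)^{-2}$. The expected loss is $O((1+\lambda)^{-2})$.

2. *$v\in U$ and $\varphi_v>\theta$.* If $v$ is accurate, stability gives $A_v^a\ge(1/3-1/20)\lambda\ge0.22\lambda\ge A/5$ for each $a\ne p_v$. So the rule either tosses a coin or favours a label that occurs with certainty. The expected loss is $O(1)$.

3. *$v\in U$ and $\varphi_v\le\theta$.* By concavity the expected loss is at most $2\ln(2+\lambda)\le2\ln(2+s\theta/n)$.

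Each position holds $v$ with probability $1/n$, and $\sum_{j\ge0}(1+j\varphi_v/n)^{-2}\le1+n/\varphi_v$. Summing over all positions and variables proves the bound. □

### 4.2 MIN EkLIN2 and other fragile constraints

**Theorem 7** *Let $F$ have fragile constraints and let $0<\varepsilon<1$. A $(1+\varepsilon)$-approximation can be found with probability at least $2/3$ in time $n^{O(1)}\,2^{O(H(F)+\tau(F)/\varepsilon^5)}$.*

Write $H=H(F)$ and $\tau=\tau(F)$, and note that $1/(1+\mu)\le\tau\le n$. Fragility gives $r_v\le\varphi_v\le2r_v$ for every $p$.

Freeze the variables with $r_v<1$. At most $\tau(1+y)$ variables have $r_v\le y$. Hence at most $2\tau$ variables are frozen, and

$$|\{v\text{ unfrozen}:\ \varphi_v\le y\}|\le2\tau y\qquad\text{for all }y>0.\tag{6}$$

Let $\eta\le1/(8k)$ be a sufficiently small constant multiple of $\varepsilon$, and put $L=\eta^{-4}$. Let $\mathrm{clip}(y)$ be the point of $[0,1]$ nearest to $y$.

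**Algorithm.** Try every assignment to the frozen variables, and every $\theta=2^j$, $j\in\mathbb Z$, with $n^{2-k}\le\tau\theta^2\le4\mu n^2$. For each choice put $T_v=\eta(r_v+\theta)$ and $s=\lceil Ln/\theta\rceil$, and repeat the following steps $2^{O(H+\tau/\varepsilon^5)}$ times.

1. Draw $s$ probes and label them by the voting rule. Put $\hat b_v^a=nA_v^a/s$.
2. For each unfrozen $v$ put $\hat p_v=\mathrm{clip}\big(\tfrac12+(\hat b_v^0-\hat b_v^1)/(2T_v)\big)$. Frozen variables keep their values.
3. Round $\hat p$ one coordinate at a time without increasing the multilinear function $c$.

Return the cheapest assignment found.

Every $\theta$ tried satisfies $n^{-O(1)}\le\theta=O(n)$. Thus $s\le Ln^{O(1)}$ and $s\theta/n=O(L)$. We analyse the choice in which the frozen variables agree with $x^*$ and $\omega=\tau\theta^2$ satisfies

$$\max(opt(F),1)\le\omega\,n^{k-2}<4\max(opt(F),1).$$

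Among the points of $[0,1]^V$ that agree with $x^*$ on the frozen variables, let $p$ minimize

$$\Phi(p)=c(p)-\sum_{v\text{ unfrozen}}T_v\,p_v(1-p_v).$$

As a function of one unfrozen coordinate, $\Phi$ is a strictly convex quadratic. Therefore

$$p_v=\mathrm{clip}\Big(\frac12+\frac{b_v^0-b_v^1}{2T_v}\Big).\tag{7}$$

**Lemma 8** *The point $p$ is stable, $c(p)\le c(x^*)+5k\eta\omega$, and $\sum_{v\in U}(r_v+\theta)=O(\omega)$.*

**Proof:** Let $v$ be unfrozen with $\varphi_v>\theta$. Then $T_v\le2\eta\varphi_v\le\varphi_v/8$. If $0<p_v<1$, then (7) gives $|b_v^0-b_v^1|<T_v$, so both numbers exceed $\varphi_v/3$. If $p_v$ is integral, then (7) gives $b_v^{1-p_v}\ge\varphi_v/2$. This proves stability.

Next we bound the sum subtracted in $\Phi$. By (6), the variables with $\varphi_v\le\theta$ contribute at most $2\tau\theta\cdot2\eta\theta/4=\eta\omega$. Each other variable contributes at most

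$$2\eta\varphi_vp_v(1-p_v)\le2\eta\big((1-p_v)b_v^0+p_vb_v^1\big).$$

From $\Phi(p)\le\Phi(x^*)=c(x^*)$ and (2) we obtain

$$c(p)\le c(x^*)+\eta\omega+2k\eta\,c(p).$$

Since $c(x^*)\le\omega$ and $2k\eta\le1/4$, this gives $c(p)\le2\omega$. Substituting this bound on the right proves the second claim.

Finally, (6) and (3) give $\sum_{v\in U}(r_v+\theta)\le2\tau\theta\cdot2\theta+20k\,c(p)=O(\omega)$. □

**Lemma 9** *If step 1 uses independent $p$-probes, then $c(\hat p)\le c(x^*)+O(\eta\omega)$ with probability at least $3/4$.*

**Proof:** Since $|\partial c/\partial p_v|\le r_v$ on the whole cube, $c(\hat p)-c(p)\le\sum_vr_v|\hat p_v-p_v|$. By Lemma 8 and Markov's inequality, it suffices to show that this sum has expectation $O(\eta\omega)$.

The estimate $\hat b_v^a$ has mean $b_v^a$ and variance at most $\mu\varphi_vn/s\le2\mu r_v\theta/L$. Clipping does not increase distances, so (7) gives

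$$E|\hat p_v-p_v|\le\frac{\sqrt{2\mu r_v\theta/L}}{\eta(r_v+\theta)}=O(\eta).$$

By Lemma 8 the variables of $U$ therefore contribute $O(\eta\omega)$.

Now let $v$ be clear, so that $b_v^{1-p_v}-b_v^{p_v}\ge0.8\varphi_v$. If $v$ is accurate after $s$ probes, the estimate of this difference is at least $0.7\varphi_v>T_v$, and so $\hat p_v=p_v$. By (5) and the bound $e^{-y}\le6/y^3$, the clear variables contribute at most

$$\sum_{v\text{ clear}}4\varphi_ve^{-\kappa L\varphi_v/\theta}=O\Big(\frac\theta{L^3}\sum_{v\text{ clear}}(\theta/\varphi_v)^2\Big).$$

By (4) and (6) this is $O(\omega/L^3)=O(\eta\omega)$. □

**Proof of Theorem 7:** On the event of Lemma 9, step 3 returns an assignment of cost at most $opt(F)+O(\eta)\max(opt(F),1)$. By the choice of $\eta$ this is at most $opt(F)+\varepsilon\max(opt(F),1)$. Costs are integers and $\varepsilon<1$, so this is a $(1+\varepsilon)$-approximation even when $opt(F)=0$.

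Unfrozen variables have $r_v\ge1$, so $\sum_{v\text{ clear}}1/\varphi_v\le2H$. Lemma 8 gives $|U|=O(\tau\theta)$, and hence $s|U|/n=O(\tau L)$. By Lemma 6 the expected loss is $O(H+\tau L\ln L)=O(H+\tau/\varepsilon^5)$. By Lemma 5 the stated number of repetitions suffices. There are $2^{O(\tau)}\cdot O(\log n)$ choices to try, which gives the running time. □

### 4.3 MIN EkSAT

For clauses, the value of a clear variable can be read from the signs of its literals. This removes the term $H$.

**Theorem 10** *Let $F$ be an instance of* MIN EkSAT *and let $0<\varepsilon<1$. A $(1+\varepsilon)$-approximation can be found with probability at least $2/3$ in time $n^{O(1)}\,2^{O(\tau(F)/\varepsilon^4)}$.*

**Proof:** Use the algorithm of Section 4.2 with $2^{O(\tau/\varepsilon^4)}$ repetitions and a different rule. Let $m_v$ be a value of $v$ that makes at most half of its literal occurrences true. Label an unfrozen $v$ with $m_v$ with probability $1-(2+r_v/\theta)^{-2}$, and with $1-m_v$ otherwise. Lemmas 8 and 9 do not involve the rule, so we only need to bound its loss.

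A true literal satisfies its clause, so $b_v^{1-m_v}\ge r_v/2\ge\varphi_v/4$. Every clear variable therefore has $p_v=m_v$. Its loss is at most $2(2+r_v/\theta)^{-2}\le8(\theta/\varphi_v)^2$. By (4) and (6) these bounds sum to $O(\tau\theta)$.

A variable of $U$ loses at most $2\ln(2+r_v/\theta)\le2(r_v+\theta)/\theta$. By Lemma 8 these bounds also sum to $O(\tau\theta)$.

The expected total loss is thus $O((s/n)\tau\theta)=O(\tau L)=O(\tau/\varepsilon^4)$, and Lemma 5 completes the proof. □

### 4.4 MIN EkDNF

**Theorem 11** *Fix $\varepsilon>0$. For $t$-saturated instances of* MIN EkDNF *with $t\ge1$, a $(1+\varepsilon)$-approximation can be found with probability at least $2/3$ in time $2^{O(t)}$ times a polynomial in $n$.*

We may assume $t\le n$, since otherwise exhaustive search is fast enough. Conjunctions are not fragile. However, the next lemma shows that saturation makes the sorted numbers $\varphi_v$ grow at least linearly after the first $t+1$ of them.

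**Lemma 12** *For a $t$-saturated instance, any assignment $x$ and any $y\ge0$, at most $t+1+O(y)$ variables have $\varphi_v(x)\le y$.*

**Proof:** Call a $k$-set $S$ *slack at* $u\in S$ if no conjunction on $S$ is satisfied by $x$, or by $x$ with $u$ flipped. Distinct conjunctions on $S$ are satisfied by distinct patterns in $\{0,1\}^S$. So if $S$ is slack at $j\ge1$ variables, it carries at most $2^k-1-j$ conjunctions. Consequently, for any $v\in S$, the number of conjunctions on $S$ is at most

$$2^k-2+2\cdot\mathbf 1[S\text{ is not slack at }v]-|\{u\in S\setminus\{v\}:\ S\text{ is slack at }u\}|.\tag{8}$$

Let $W=\{v:\varphi_v(x)\le y\}$, which we may assume nonempty, and put $D=\binom{n-2}{k-2}$. Let $\sigma(u,v)$ count the $k$-sets that contain $u$ and $v$ and are slack at $u$. A variable $v\in W$ lies in at most $yn^{k-2}$ sets that are not slack at $v$. Summing (8) over all $S\ni v$ and using saturation gives

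$$\sum_{u\in W\setminus\{v\}}\sigma(u,v)\le tD+2yn^{k-2}\qquad(v\in W).$$

On the other hand, a set that is not slack at $u$ contains only $k-1$ other variables. Hence

$$\sum_{v\in W\setminus\{u\}}\sigma(u,v)\ge(|W|-1)D-(k-1)yn^{k-2}\qquad(u\in W).$$

Averaging both inequalities over $W$ gives $|W|\le t+1+(k+1)yn^{k-2}/D$. □

Write $g_v=b_v^1-b_v^0$. Flipping one variable changes $g_v$ by at most $2\mu$, because two variables share at most $\mu n^{k-2}$ constraints. The constants $C_1,C_2\ge1$ below are fixed in the analysis.

**Algorithm.** Try every power of two $\theta$ with $t\le\theta\le2(t+n\sqrt\mu)$. Put $R=C_1\theta$ and $w=\lceil C_2\theta\rceil$, and repeat the following steps $n^{O(1)}$ times.

1. Draw $s=\lceil n/\theta\rceil$ probes and label them by the voting rule, with no frozen variables. Let $z_v$ be a value $a$ that minimizes $A_v^a$.
2. Set $v$ to 0 if $g_v(z)>2\mu R$, and to 1 if $g_v(z)<-2\mu R$. Let $W$ be the set of remaining variables. Abandon the run if $|W|>w$.
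3. If $\theta\le4t$, try all assignments to $W$. Otherwise apply Fact B as described below, and abandon the run if its coefficient bounds fail.

Return the cheapest assignment found.

We analyse the choice of $\theta$ with $t+\sqrt{c(x^*)}\le\theta<2\big(t+\sqrt{c(x^*)}\big)$, and we take $p=x^*$. By optimality $b_v^{1-p_v}\ge b_v^{p_v}$, so $p$ is stable. By Lemma 12, for every $y\ge\theta$ only $O(y)$ variables have $\varphi_v\le y$. Together with (3) and $c(x^*)\le\theta^2$, this gives $|U|=O(\theta)$.

**Lemma 13** *For a suitable $C_1$, step 1 produces with probability $n^{-O(1)}$ an assignment $z$ within Hamming distance $R$ of $x^*$.*

**Proof:** Suppose first that step 1 uses $p$-probes. Every clear and accurate variable then has $z_v=x_v^*$. By (5) and (4), the expected distance is at most

$$|U|+\sum_{v\text{ clear}}4e^{-\kappa\varphi_v/\theta}=O(\theta).$$

For large enough $C_1$, the distance is at most $R$ with probability at least $3/4$.

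Clear variables satisfy $1\le\theta<\varphi_v=O(n)$. Each of the $O(\log n)$ groups $2^j\theta<\varphi_v\le2^{j+1}\theta$ contributes $O(1)$ to $\sum1/\varphi_v$. Also $s\theta/n$ and $s|U|/n$ are $O(1)$. By Lemma 6 the expected loss is $O(\log n)$, and Lemma 5 applies. □

**Proof of Theorem 11:** Let $z$ be as in Lemma 13. Then $|g_v(z)-g_v(x^*)|\le2\mu R$ for all $v$. If step 2 sets $v$, then $g_v(x^*)$ is nonzero and has the sign of $g_v(z)$. By optimality, the value chosen is $x_v^*$.

Every $v\in W$ has $|g_v(x^*)|\le4\mu R$. If such a $v$ is clear, then $|g_v(x^*)|\ge0.8\varphi_v$, so $\varphi_v\le5\mu R$. Hence $|W|\le|U|+O(R)\le w$ for large enough $C_2$. If $\theta\le4t$, step 3 finds an optimum among $2^{O(t)}$ assignments.

Now let $\theta>4t$. Then $\theta<4\sqrt{c(x^*)}$. Let $P$ be the multilinear polynomial in the variables of $W$ obtained from $c$ by substituting the values set in step 2.

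A linear coefficient of $P$ is the value of $g_v$ at the point that is zero on $W$ and agrees with $x^*$ elsewhere. Its absolute value is therefore at most $4\mu R+2\mu|W|=O(w)$. A coefficient of degree $j\ge2$ receives contributions from at most $\mu n^{k-j}$ constraints. Since $w=O(n)$, it is $O(n^{2-j})=O(w^{2-j})$.

Regard $w^{k-2}(P-P(0))$ as a polynomial in $w$ variables by adding unused ones. It satisfies the hypothesis of Fact B. For any fixed $\varepsilon'>0$ we can thus minimize $P$ up to an additive error $\varepsilon'w^2=O(\varepsilon')\,c(x^*)$. The minimum of $P$ is $c(x^*)$, so a small enough $\varepsilon'$ gives a $(1+\varepsilon)$-approximation. □

## 5 Conclusions

Since $\tau\le H$, Theorems 4, 7, 10 and 11 combine as follows.

**Corollary 14** *Each of the three problems of Theorem 4 has a randomized PTAS if $Q(n)=O(\log n)$. Under rSH it has none if $Q(n)\ge(\log n)^{1+\gamma}$ for some constant $\gamma>0$ and all large $n$.*

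For an illustration, fix a rational $\alpha\ge0$ and put $\ell=K\lceil(\log n)^\alpha\rceil$. The last two columns say when, under rSH, a randomized PTAS exists.

| Reads of the $i$th least read variable | $\tau$ | $H$ | MIN EkSAT | MIN EkLIN2 |
|---|---|---|---|---|
| at least $n^{k-1}/\ell$ | $\Theta(\ell)$ | $\Theta(\ell)$ | iff $\alpha\le1$ | iff $\alpha\le1$ |
| at least $i\,n^{k-2}/\ell$ | $\Theta(\ell)$ | $\Theta(\ell\log n)$ | iff $\alpha\le1$ | iff $\alpha=0$ |

The difference in the second row has a simple cause. Equations can tie a block of variables together at no cost while leaving the block's value free, so free choices accumulate over all scales of read numbers. A clause has only one input of cost zero and cannot do this.

The range of $Q$ between $\log n$ and $(\log n)^{1+o(1)}$ remains open. We have not derandomized the schemes or optimized their dependence on $\varepsilon$, which on dense instances is better in [KS09]. It would also be interesting to know which other fragile constraints are governed by $\tau$ rather than by $H$.

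## References

[ALS25] A. Anand, E. Lee and A. Sharma, *Min-CSPs on complete instances*, Proc. of ACM-SIAM SODA, 2025, 1178–1201.

[AKK99] S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, Journal of Computer and System Sciences 58 (1999), 193–210.

[BFK03] C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Polynomial time approximation schemes for dense instances of minimum constraint satisfaction*, Random Structures and Algorithms 23 (2003), 73–91.

[BK00] C. Bazgan and M. Karpinski, *Polynomial time approximation schemes for dense instances of the minimum constraint satisfaction* (preliminary version), January 2000.

[CJL26] S. Cai, T. Jiang and X. Liu, *Accepting subcubes and the approximability of complete Boolean Min-CSPs*, manuscript, 2026, as described in [CFLL26].

[CFLL26] Y. Chae, C. Fan, D. Lee and E. Lee, *Min-CSPs on complete instances III: nearly optimal characterizations of approximation for symmetric CSPs*, arXiv:2611.13635, 2026.

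[C72] V. Chvátal, *On Hamilton's ideals*, Journal of Combinatorial Theory B 12 (1972), 163–168.

[D07] I. Dinur, *The PCP theorem by gap amplification*, Journal of the ACM 54 (2007), article 12.

[FLP16] D. Fotakis, M. Lampis and V. Th. Paschos, *Sub-exponential approximation schemes for CSPs: from dense to almost sparse*, Proc. of 33rd STACS, 2016, 37:1–37:14.

[GS11] V. Guruswami and A. K. Sinop, *Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives*, Proc. of 52nd IEEE FOCS, 2011, 482–491.

[GS12] V. Guruswami and A. K. Sinop, *Faster SDP hierarchy solvers for local rounding algorithms*, Proc. of 53rd IEEE FOCS, 2012.

[KS09] M. Karpinski and W. Schudy, *Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems*, Proc. of 41st ACM STOC, 2009, 313–322.

[MIT26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, *ETH is dead, long live SH*, arXiv:2611.02650, 2026.

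[PY91] C. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences 43 (1991), 425–440.

[PPZ99] R. Paturi, P. Pudlák and F. Zane, *Satisfiability coding lemma*, Chicago Journal of Theoretical Computer Science, 1999.

[SH90] R. E. Stearns and H. B. Hunt III, *Power indices and easier hard problems*, Mathematical Systems Theory 23 (1990), 209–225.
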